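\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hspace{\fill}$\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{An Exact Criterion for Integrable Multipliers in Time-Optimal Control of Semilinear Parabolic Equations with a Degenerate Mixed Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study free final time problems for a semilinear parabolic equation with a distributed control, finitely many terminal inequalities and one scalar mixed constraint $a\le g\le b$ whose derivative $g_u$ may vanish. The data are measurable in space and rescaled time and have bounded derivatives, and a linearized Slater condition is assumed. In this class we characterize, by the vanishing of a capacity, all functions $|g_u|$ that guarantee a Lagrange multiplier in $L^1$. Suppose $|g_u|$ is comparable to $\omega(d)$, where $\omega$ is a modulus and $d$ is the parabolic distance to a compact subset of the open cylinder. Then the criterion says that this set is polar and $\int_0^1 r\,dr/\omega(r)=\infty$. For minimal time problems the integral condition alone is necessary and sufficient. For time-independent $|g_u|$ in dimension $N\ge2$, the criterion is expressed through the classical capacity, a Hardy inequality and a Wiener integral. The condition $1/g_u\in L^p$, $p>1+N/2$, proposed by Khanh, Kien and R\"osch, guarantees integrable multipliers only if $g_u$ is locally bounded away from zero off the parabolic boundary.}

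\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge1$, be a bounded $C^2$ domain and let $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$ be uniformly elliptic. Khanh, Kien and R\"osch \cite{KKR} studied the following problem, whose unknowns are the final time $T$, a bounded control $u$ and the state $y$:
\[
(P)\qquad
\begin{cases}
\displaystyle \psi_0(T,y(T))+\int_0^T\!\!\int_\Omega L(x,t,y,u)\,dxdt\to\inf,\\
y_t+Ay+\psi(x,t,y)=u\ \text{ in }\Omega\times(0,T),\quad y|_{\partial\Omega}=0,\quad y(0)=y_0,\\
\psi_i(T,y(T))\le0\ \ (1\le i\le m),\qquad a\le g(x,t,y,u)\le b\ \text{ a.e.}
\end{cases}
\]
Here $a<b$. Given a candidate with final time $T_*$, put $\tau=T/T_*$. The substitution $t\mapsto\tau t$ moves the problem to the fixed cylinder $Q=\Omega\times(0,T_*)$. Writing $X=(x,t)$ and keeping the names of the data, we arrive at
\[
(P_1)\qquad
\begin{cases}
\displaystyle J(\tau,y,u):=\psi_0(\tau,y(T_*))+\tau\int_Q L(X,\tau,y,u)\,dX\to\inf,\\
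y_t+\tau\big(Ay+\psi(X,\tau,y)-u\big)=0\ \text{ in }Q,\quad y|_{\partial\Omega}=0,\quad y(0)=y_0,\\
\psi_i(\tau,y(T_*))\le0\ \ (1\le i\le m),\qquad a\le g(X,\tau,y,u)\le b\ \text{ a.e.}
\end{cases}
\]
Locally optimal solutions of the two problems correspond to each other \cite[Propositions 4.1 and 4.2]{KKR}. We work with $(P_1)$ and ask only for measurability of its data in $X$. We call $(P_1)$ a \emph{minimal time problem} if $L=0$ and $\psi_0=\tau$.

The multiplier of the mixed constraint is at first only a finitely additive measure, that is, an element of $L^\infty(Q)^*$. To write the optimality system pointwise, and the second variation as an integral, one needs it to be a function. The question of this paper is how far $g_u$ may degenerate before this property is lost.

For partial differential equations, integrable multipliers were obtained by R\"osch and Tr\"oltzsch \cite{RT1,RT2} and more recently in \cite{KK,Kh}. For a single constraint, the regularity assumptions used in this theory keep $g_u$ away from zero near the active set. For ordinary differential equations, Dubovitskii and Milyutin showed that an additional measure enters the adjoint equation at active points with $g_u=0$; see Dmitruk and Osmolovskii \cite{DO}. Related results on such constraints are in \cite{AK,BdP,BC}. The paper \cite{KKR} proposes an intermediate hypothesis, namely $1/g_u\in L^p$ with $1+N/2<p<N+2$, and its Theorem 3.1 asserts that the multiplier is then integrable. We know of no published necessary and sufficient condition on $g_u$.

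We give such a condition, for problems with Lipschitz coefficients $a_{ij}$, bounded derivatives of the data and a linearized Slater condition. Let $\eps$ denote $|g_u|$ evaluated along the solution.
\begin{itemize}
\item For an arbitrary bounded measurable $\eps$, all problems with this $\eps$ have integrable multipliers if and only if a capacity associated with $\eps$ vanishes (Theorem \ref{T1}).
\item Let $\eps$ be comparable to $\omega(d_K)$, where $\omega$ is a modulus and $d_K$ is the parabolic distance to any nonempty compact set $K\subset Q$. The criterion then becomes: $K$ is polar and $\int_0^1r\,dr/\omega(r)=\infty$. Within minimal time problems the integral condition alone is necessary and sufficient, whatever the size of $K$ (Theorem \ref{T2}).
\item For $N\ge2$ and an arbitrary time-independent $\eps$, the criterion reduces to three classical tests (Theorem \ref{T3}).
\end{itemize}
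The outcome is opposite to what the hypothesis of \cite{KKR} suggests. For $N\ge2$, $x_0\in\Omega$ and $\alpha>0$, the function $\eps=|x-x_0|^\alpha$ guarantees integrable multipliers exactly when $\alpha\ge2$. The reason is that stationarity in $u$ bounds the adjoint state by a constant plus $\eps$ times an integrable function. If $\eps$ vanishes fast, this leaves no room for the pole that a concentrated measure would create. Example \ref{Ex} shows that Theorem 3.1 of \cite{KKR} does not hold under its stated hypotheses.

The main step is to show that singular multipliers exist precisely when a certain inequality between positive potentials has a solution. In one direction this uses a sign structure forced by the Slater condition. In the other it uses unique continuation, which excludes all integrable multipliers at once. Several tools come from the theory of equations with measure data. The capacity is found by a duality in the manner of Baras and Pierre \cite{BP}. The approximate equilibrium potentials of Lemma \ref{Lstrong} go back to Kac \cite{Kac}. Neumann series under a Hardy inequality are studied in \cite{FNV}, and the fact that a strongly singular potential can exclude measure data is studied in \cite{OP}.

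Our results concern necessary conditions for a single two-sided constraint, without further bounds on the control. The problems constructed in the necessity proofs have data that are only measurable in $X$, whereas Example \ref{Ex} is smooth in time.

Section 2 collects the facts we need from optimization and potential theory, and Section 3 states the results. Section 4 reduces the question to the potential inequality. The proofs are completed in Section 5.

\section{Related results}

\subsection{Mathematical programming problem}

For a convex set $\mathcal C$ we write $N(\mathcal C,c)$ for the normal cone at $c$, and $\operatorname{cone}\mathcal C=\bigcup_{s>0}s\,\mathcal C$. The following multiplier rule is standard; compare \cite{BZ} and \cite[Proposition 2.1]{KKR}.

\begin{lemma}\label{Lmp}
Let $\Theta$ be a $C^2$ map between Banach spaces, defined near $\xi_0$, and let $\mathcal C$ be a convex set with nonempty interior. Suppose $\Theta_0:=\Theta(\xi_0)\in\mathcal C$ and $\Theta(\xi)\notin\operatorname{int}\mathcal C$ for all $\xi$ near $\xi_0$. If $\Theta'(\xi_0)h\in\operatorname{cone}(\mathcal C-\Theta_0)$, then there is a nonzero $\ell\in N(\mathcal C,\Theta_0)$ with $\ell\circ\Theta'(\xi_0)=0$ and $\langle\ell,\Theta''(\xi_0)[h,h]\rangle\ge0$.
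\end{lemma}
\begin{proof}
Write $\Theta'(\xi_0)h=\alpha(c_1-\Theta_0)$ with $\alpha>0$ and $c_1\in\mathcal C$. Suppose that
\[
\Theta'(\xi_0)h_2+\tfrac12\Theta''(\xi_0)[h,h]=\beta(c_2-\Theta_0)
\]
for some $h_2$, some $\beta>0$ and some $c_2\in\operatorname{int}\mathcal C$. Then, for small $s>0$,
\[
\Theta(\xi_0+sh+s^2h_2)=(1-s\alpha-s^2\beta)\Theta_0+s\alpha c_1+s^2\beta(c_2+o(1))\in\operatorname{int}\mathcal C,
\]
which is excluded. Hence the affine space $\operatorname{range}\Theta'(\xi_0)+\frac12\Theta''(\xi_0)[h,h]$ misses the open convex cone $\operatorname{cone}(\operatorname{int}\mathcal C-\Theta_0)$. A separating functional has the required properties.
\end{proof}

By the Yosida--Hewitt theorem \cite{YH}, each $w\in L^\infty(Q)^*$ splits uniquely as $w=e+w_s$ with $e\in L^1(Q)$ and $w_s$ \emph{singular}. The latter means that $0$ is the only nonnegative $L^1$ function below $|w_s|$. We have $w^\pm=e^\pm+w_s^\pm$, and $hw_s$ is singular for every $h\in L^\infty(Q)$. The restriction of a nonnegative $w$ to $C(\bar Q)$ is a Radon measure of the same mass.

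Let $\mathcal K=\{h\in L^\infty(Q):a\le h\le b\}$. The supremum of $w$ over $\mathcal K$ is $b\|w^+\|-a\|w^-\|$. Therefore, for $h\in\mathcal K$,
\begin{equation}\label{normal}
w\in N(\mathcal K,h)\iff (b-h)w^+=0\ \text{ and }\ (h-a)w^-=0 .
\end{equation}

\subsection{Linearized state equation and potentials}

Throughout the paper we assume:
\begin{itemize}
\item[$(H1)$] The coefficients $a_{ij}=a_{ji}$ are Lipschitz on $\bar\Omega$ and uniformly elliptic.
\end{itemize}
Fix $p\in(1+N/2,\infty)$ and let $q$ be its conjugate exponent. Put
\[
\cP=\partial_t+A,\qquad \cP^*=-\partial_t+A,\qquad Q'=\Omega\times(0,T_*].
\]
We use the metric $d(X,X')=\max\{|x-x'|,|t-t'|^{1/2}\}$. For a set $K$ we write $d_K=d(\cdot,K)$ and $K_t=\{x:(x,t)\in K\}$.

Let $Y\subset C(\bar Q)$ be the space of functions in $W^{2,1}_p(Q)$ that vanish on the parabolic boundary $\bar Q\setminus Q'$. For $c\in L^\infty(Q)$ the map $\cP+c:Y\to L^p(Q)$ is an isomorphism \cite[Chapter IV, Theorem 9.1]{LSU}. We denote its inverse by $G_c$ and put $G=G_0$. The \emph{potential} $G_c^*\mu\in L^q(Q)$ of a finite measure $\mu$ on $\bar Q$ is defined by
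\[
\int_Qf\,G_c^*\mu\,dX=\int G_cf\,d\mu\qquad\text{for all }f\in L^p(Q).
\]
Let $\mathcal S(r)$ be the Dirichlet semigroup generated by $-A$, and let $k_r(x,x')$ be its kernel. Then $G^*\mu(x,t)=\int_{s>t}k_{s-t}(x,x')\,d\mu(x',s)$. The kernel is symmetric, has mass at most one, and satisfies Aronson's bound \cite{Ar}
\begin{equation}\label{gauss}
0<k_r(x,x')\le C\gamma_r(x-x'),\qquad \gamma_r(x)=(4\pi\kappa r)^{-N/2}\exp\Big(-\frac{|x|^2}{4\kappa r}\Big),
\end{equation}
for some $\kappa>0$. In particular $G^*\mu$ is bounded at any positive distance from $\supp\mu$. For $\mu\ge0$, the maximum principle and the semigroup law give
\begin{equation}\label{comp}
C^{-1}G^*\mu\le G_c^*\mu\le CG^*\mu,\qquad G^*(G^*\mu)\le T_*\,G^*\mu,
\end{equation}
with $C=\exp(T_*\|c\|_\infty)$. The same comparison holds between $G_cf$ and $Gf$ for $f\ge0$.

Suppose $D=G^*\mu$ and $\mu=cD\,dX$ on an open set $O\subset Q$, where $c\in L^\infty_{loc}(O)$. Interior $L^r$ estimates and a bootstrap give $D\in W^{2,1}_{r,loc}(O)$ for all $r<\infty$. For such $D$ we use the following unique continuation property, which follows from the two-sphere one-cylinder inequality \cite[Theorem 2]{EFV}.
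\begin{itemize}
\item[(UC)] If $O_t$ is connected and $D(\cdot,t)$ vanishes on a nonempty open subset of $O_t$, then $D(\cdot,t)=0$ on $O_t$.
\end{itemize}

A compact set $K\subset Q'$ is called \emph{polar} if it carries no nonzero measure $\nu\ge0$ with $G^*\nu\in L^\infty(Q)$. For $A=-\Delta$ these are the sets of zero thermal capacity; see \cite{Wa}. A general subset of $Q'$ is called polar if all its compact subsets are polar.

\begin{lemma}\label{Lpolar}
$(a)$ A compact set that is not polar contains a compact set of Lebesgue measure zero that is not polar.

$(b)$ Let $Z\subset\bar Q$ be compact and let $Z\cap Q'$ be polar. Then $Z$ has Lebesgue measure zero, and $\Omega\setminus Z_t$ is connected for a.e.\ $t$.
\end{lemma}
\begin{proof}
$(a)$ If $K$ has positive measure, then some slice $K_t$ has positive $N$-dimensional measure. The potential of $\one_{K_t}dx\otimes\delta_t$ is at most $1$.

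$(b)$ Let $K\subset Z\cap Q'$ be compact, and suppose its $(N+1)$-dimensional Hausdorff measure in the metric $d$ is positive. Frostman's lemma \cite[Theorem 8.17]{Ma} gives a nonzero measure on $K$ for which $d$-balls of radius $r$ have mass at most $Cr^{N+1}$. By \eqref{gauss} the kernel of $G^*$ is at most $Cd^{-N}$, so this measure has a bounded potential. This contradicts polarity.

Thus $K$ can be covered by $d$-balls of radii $r_j$ with $\sum r_j^{N+1}$ arbitrarily small. The $j$-th ball occupies a time interval of length $2r_j^2$. Hence the sum of $r_j^{N-1}$ over the balls meeting time $t$ has integral at most $2\sum r_j^{N+1}$. Fatou's lemma gives $\mathcal H^{N-1}(K_t)=0$ for a.e.\ $t$. By exhaustion, $\mathcal H^{N-1}(Z_t\cap\Omega)=0$ for a.e.\ $t$. A relatively closed set of this size is null and does not disconnect $\Omega$.
\end{proof}

\section{Main results}

Feasible triples of $(P_1)$ are taken in $(0,\infty)\times W^{2,1}_p(Q)\times L^\infty(Q)$. A feasible triple $(1,y_*,u_*)$ is \emph{locally optimal} if it minimizes $J$ among the feasible triples for which $|\tau-1|+\|y-y_*\|_\infty+\|u-u_*\|_\infty$ is small. When $g$, $g_u$, $L_y$, etc.\ appear without arguments, they are evaluated along $(1,y_*,u_*)$. We impose the following hypotheses.
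\begin{itemize}
\item[$(H2)$] The functions $\psi,L,g$ are measurable in $X$ and $C^2$ in $(\tau,y,u)$. On bounded sets of $(\tau,y,u)$, they and their derivatives up to order two are bounded and uniformly continuous, uniformly in $X$.
\item[$(H3)$] The functionals $\psi_0,\dots,\psi_m$ are $C^2$ on $(0,\infty)\times C(\bar\Omega)$. At $(1,y_*(T_*))$, the derivative of $\psi_i$ in its second argument is given by a density $\eta_i\in L^\infty(\Omega)$.
\item[$(H4)$] There are $\hat v\in L^\infty(Q)$, $\hat z\in Y$ and $\delta>0$ such that
\[
\cP\hat z+\psi_y\hat z=\hat v,\qquad a+\delta\le g+g_y\hat z+g_u\hat v\le b-\delta\quad\text{a.e. in }Q .
\]
\end{itemize}
The Slater condition $(H4)$ consists of parts $(i)$ and $(iii)$ of hypothesis $(H6)$ in \cite{KKR}, with no variation of the final time. It does not involve the terminal constraints.

The Lagrange function is
\begin{align*}
\mathcal L(\tau,y,u)={}&\lambda_0J(\tau,y,u)+\sum_{i=1}^m\lambda_i\psi_i(\tau,y(T_*))+\langle w,g(\cdot,\tau,y,u)\rangle\\
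&-\int_Q\varphi\,\big[y_t+\tau\big(Ay+\psi(\cdot,\tau,y)-u\big)\big]dX .
\end{align*}
A nonzero pair $(\lambda,w)\in\R_+^{m+1}\times L^\infty(Q)^*$ is a \emph{multiplier} if $\lambda_i\psi_i=0$ for $i\ge1$, $w\in N(\mathcal K,g)$, and $\mathcal L$ is stationary at $(1,y_*,u_*)$ for some $\varphi\in L^q(Q)$. With $\eta=\sum_{i=0}^m\lambda_i\eta_i$, stationarity means
\begin{align}
&\int_Q\varphi(\cP z+\psi_yz)\,dX=\lambda_0\int_QL_yz\,dX+\int_\Omega\eta\,z(T_*)\,dx+\langle w,g_yz\rangle\quad\forall z\in Y,\label{adj}\\
&\varphi+\lambda_0L_u+g_uw=0\quad\text{in }L^\infty(Q)^*,\label{statu}\\
&\sum_{i=0}^m\lambda_i\psi_{i\tau}+\int_Q\big[\lambda_0(L+L_\tau)+\varphi(\partial_ty_*-\psi_\tau)\big]dX+\langle w,g_\tau\rangle=0 .\label{statt}
\end{align}
The multiplier is \emph{integrable} if $w\in L^1(Q)$.

A direction $h\in\R\times Y\times L^\infty(Q)$ is \emph{critical} if it satisfies three conditions: it solves the linearized state equation; the derivatives of $J$ and of the active terminal constraints along $h$ are nonpositive; and the derivative of $g$ along $h$ lies in $\operatorname{cone}(\mathcal K-g)$. At a locally optimal triple, every critical direction $h$, including $h=0$, admits a multiplier with
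\begin{equation}\label{soc}
D^2\mathcal L(1,y_*,u_*)[h,h]\ge0;
\end{equation}
see Proposition \ref{Pexist}. When all multipliers are integrable, \eqref{adj}--\eqref{soc} are first and second-order necessary conditions in the integral form sought in \cite{KKR}.

For a nonnegative $\eps\in L^\infty(Q)$ we define its \emph{zero set}
\[
Z=\{X\in\bar Q:\ \operatorname*{ess\,inf}_{O\cap Q}\eps=0\text{ for every neighbourhood $O$ of }X\}.
\]
This set is compact, and $1/\eps$ is locally bounded outside it.

\begin{definition}{\rm
Fix $\Omega$, $A$ and $T_*$. An \emph{$\eps$-problem} is a problem $(P_1)$ together with a locally optimal triple $(1,y_*,u_*)$ such that $(H2)$--$(H4)$ hold and $|g_u|=\eps$ a.e. We call $\eps$ \emph{removable} if every $\eps$-problem has an integrable multiplier.}
\end{definition}

\begin{definition}{\rm
For a compact set $F\subset Q'$ put
\[
\operatorname{cap}_\eps(F)=\inf\Big\{\int_Qf\,dX+\Big\|\frac{\eps f\one_F}{1+Gf}\Big\|_\infty:\ f\in L^\infty(Q),\ f\ge0,\ Gf\ge1\text{ on }Z\cap F\Big\}.
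\]
An \emph{obstruction} for $\eps$ is a pair $(\nu,\rho)$, where $\nu\ge0$ is a nonzero finite measure on $Z$ and $\rho\in L^1(Q)$ is nonnegative. Both must have compact support in $Q'$ and satisfy, for some $M>0$,
\begin{equation}\label{obs}
G^*(\nu+\rho)\le M(1+\eps\rho)\quad\text{a.e. in }Q .
\end{equation}}
\end{definition}

\begin{theorem}\label{T1}
Assume $(H1)$ and let $\eps\in L^\infty(Q)$ be nonnegative. The following assertions are equivalent:
\begin{itemize}
\item[$(i)$] $\eps$ is removable;
\item[$(ii)$] every multiplier of every $\eps$-problem is integrable;
\item[$(iii)$] $\operatorname{cap}_\eps(F)=0$ for every compact $F\subset Q'$;
\item[$(iv)$] there is no obstruction for $\eps$.
\end{itemize}
If they fail, there is an $\eps$-problem without integrable multipliers in which $\psi=0$, $g$ is affine in $(y,u)$, and $L=\frac12u^2-h(X)u$ with $h$ bounded.
\end{theorem}

The next two theorems evaluate the criterion. A \emph{modulus} is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The relevant Dini condition is
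\begin{equation}\label{dini}
\int_0^1\frac{r\,dr}{\omega(r)}=+\infty .
\end{equation}

\begin{theorem}\label{T2}
Assume $(H1)$. Let $K$ be a nonempty compact subset of $Q$, let $\omega$ be a modulus, and suppose $C^{-1}\omega(d_K)\le\eps\le C\omega(d_K)$.
\begin{itemize}
\item[$(a)$] $\eps$ is removable if and only if \eqref{dini} holds and $K$ is polar.
\item[$(b)$] Every minimal time $\eps$-problem has an integrable multiplier if and only if \eqref{dini} holds. In that case all multipliers of all $\eps$-problems with $L=0$ are integrable.
\end{itemize}
\end{theorem}

Now let $N\ge2$ and let $\eps=\eps(x)$ be independent of time. Then $Z\cap Q'=Z^0\times(0,T_*]$ for a relatively closed set $Z^0\subset\Omega$. Put $\mathcal E(r)=r^{2-N}$ if $N\ge3$ and $\mathcal E(r)=\log(2\operatorname{diam}\Omega/r)$ if $N=2$. We call $x_0\in Z^0$ a \emph{weak zero} if it lies in an open ball $B$, with $\bar B\subset\Omega$, such that for some constant $C$
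\begin{equation}\label{HW}
\int_B\frac{\zeta^2}{\eps}\,dx\le C\int_\Omega|\nabla\zeta|^2dx\quad\forall\zeta\in H^1_0(\Omega),\qquad\text{and}\qquad
\int_B\frac{\mathcal E(|x-x_0|)}{\eps(x)}\,dx<\infty .
\end{equation}

\begin{theorem}\label{T3}
Assume $(H1)$ and $N\ge2$. A nonnegative $\eps\in L^\infty(\Omega)$ is removable if and only if $Z^0$ has zero Newtonian capacity (logarithmic capacity if $N=2$) and contains no weak zero.
\end{theorem}

\begin{corollary}\label{Cor}
Assume $(H1)$.
\begin{itemize}
\item[$(a)$] Let $1/\eps\in L^{\bar p}(Q)$ for some $\bar p>1+N/2$. Then $\eps$ is removable if and only if $Z\cap Q'$ is empty.
\item[$(b)$] Consider an $\eps$-problem with $g=g_0(X,\tau,y)+g_1(X,\tau,y)u$, where $g_1(\cdot,1,\cdot)$ is nonnegative and $C^2$ on $\bar Q\times\R$. All its multipliers are integrable if $Z\cap Q'$ is polar. The same is true if $L=0$ and the slice $Z_{T_*}$ has $N$-dimensional measure zero.
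\end{itemize}
\end{corollary}

\begin{example}\label{Ex}{\rm
We give a problem $(P)$ that satisfies hypotheses $(H1)$--$(H7)$ of \cite{KKR}, in which $L$ and $g$ need only be measurable in $x$, but not the conclusion of Theorem 3.1 there.

Let $\Omega$ be the unit disc, $A=-\Delta$, $\psi=0$, $y_0=0$ and $T_*=1$. Put $K=\{0\}\times[-\frac12,\frac12]\times[\frac14,\frac12]$. Let $\nu=\chi(x_2,t)\,dx_2dt$ on $\{x_1=0\}$, where $\chi\ge0$ is smooth and nonzero and $\supp\nu\subset K$. Let $U=G^*\nu$, extended by zero for $t\ge1$. By \eqref{gauss}, $U$ and all its time derivatives are bounded. Choose a smooth function $0\le\beta(x,t)\le1$ on $\R^3$ that vanishes exactly on $K$. Consider
\[
T+\int_0^T\!\!\int_\Omega\big(\tfrac12u^2-Uu\big)dxdt\to\inf,\qquad 1-T\le0,\qquad -2\le y-|x_1|^{1/4}u-\beta\le0 .
\]
For a feasible triple, continuity of $y$ and boundedness of $u$ give $y\le0$ on $K$. Hence $\iint Uu=\int y\,d\nu\le0$, and $(1,0,0)$ is the unique global solution.

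We have $1/g_u\in L^p$ for every $p<4$. The qualification condition $(H6)$ of \cite{KKR} holds with $\hat u=-s\one_{\{t<1/8\}}$, if first $s>0$ and then $\hat T>0$ are chosen small. The remaining hypotheses are immediate. The cited theorem would therefore give an integrable multiplier with cost multiplier $1$. The mixed constraint is inactive almost everywhere, so its multiplier vanishes, and then so does the adjoint state. Stationarity in $u$ gives $U=0$, which is false.

The gap is in Step 1 of the proof of \cite[Proposition 4.3]{KKR}. The relation $g_uw\in L^q$ cannot be divided by $g_u$, because $g_uw_s=0$ does not imply $w_s=0$.}
\end{example}

\section{Reduction to a potential inequality}

\begin{proposition}\label{Pexist}
Let $(1,y_*,u_*)$ be locally optimal and assume $(H1)$--$(H3)$. For each critical direction $h$ there is a multiplier satisfying \eqref{soc}. If $(H4)$ holds, then every multiplier has $\lambda\ne0$.
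\end{proposition}
\begin{proof}
The state equation is a $C^2$ equation from $\R\times(y_*+Y)\times L^\infty(Q)$ into $L^p(Q)$. Its derivative in $y$ is the isomorphism $\cP+\psi_y$. So it defines a $C^2$ map $y(\tau,u)$ near $(1,u_*)$. Insert this map and apply Lemma \ref{Lmp} to
\[
\Theta=\big(J-J(1,y_*,u_*),\psi_1,\dots,\psi_m,g\big),\qquad\mathcal C=(-\infty,0]^{m+1}\times\mathcal K .
\]
We obtain $\ell=(\lambda,w)$, and we define $\varphi$ by \eqref{adj}. Then $D_y\mathcal L=0$. By the chain rule, the two conclusions of the lemma become \eqref{statu}--\eqref{statt} and \eqref{soc}.

Suppose $\lambda=0$. Testing \eqref{adj} with $\hat z$ and \eqref{statu} with $\hat v$ gives $\langle w,g_y\hat z+g_u\hat v\rangle=0$. By $(H4)$ and \eqref{normal}, the left side is at most $-\delta\|w\|$. Thus $w=0$, which is not allowed.
\end{proof}

The Slater condition separates the positive and negative parts of the singular source in the adjoint equation.

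\begin{lemma}\label{Lsign}
Let $(\lambda,e+w_s)$ be a multiplier of an $\eps$-problem. Then
\begin{equation}\label{ae}
\varphi+\lambda_0L_u+g_ue=0\quad\text{a.e. in }Q .
\end{equation}
Moreover, there are $c_0>0$, a measurable set $\Lambda\subset Q$ and measures $\nu^\pm\ge0$ with the following properties, where $F^\pm=\{\mp\hat z\ge c_0\}$ are disjoint compact subsets of $Q'$:
\begin{itemize}
\item[$(a)$] $\Lambda\subset F^+\cup F^-$, and $\pm g_ye\ge c_0|e|$ a.e.\ on $\Lambda\cap F^\pm$;
\item[$(b)$] at almost every point outside $\Lambda$, either $e=0$ or $\eps\ge c_0$;
\item[$(c)$] $\nu^\pm$ is carried by $Z\cap F^\pm$, we have $\|\nu^+\|+\|\nu^-\|\ge c_0\|w_s\|$, and $\langle w_s,g_yz\rangle=\int z\,d(\nu^+-\nu^-)$ for all $z\in C(\bar Q)$.
\end{itemize}
\end{lemma}
\begin{proof}
Splitting \eqref{statu} into its integrable and singular parts gives \eqref{ae} and $g_uw_s=0$. Put $\vartheta=\eps+\min\{b-g,g-a\}$. With \eqref{normal} we get $\vartheta|w_s|=0$. Hence
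\begin{equation}\label{conc}
\one_{\{\vartheta\ge r\}}|w_s|=0\qquad\text{for every }r>0 .
\end{equation}
Choose $0<r<(b-a)/2$ with $r(1+\|\hat v\|_\infty)\le\delta/2$, and put $\Lambda=\{\vartheta<r\}$.

On the part of $\Lambda$ where $b-g<r$, we have $w\ge0$ by \eqref{normal} and $g_y\hat z\le-\delta/2$ by $(H4)$. On the rest of $\Lambda$ we have $g-a<r$, hence $w\le0$ and $g_y\hat z\ge\delta/2$. After removing a null set from $\Lambda$, there is therefore $c_0\in(0,r]$ such that $|g_y|\ge c_0$ and $|\hat z|\ge c_0$ on $\Lambda$. The same sign relations give
\[
\pm\one_{\Lambda\cap F^\pm}\,g_yw=\one_{\Lambda\cap F^\pm}\,|g_y|\,|w| .
\]
The integrable part of this identity proves $(a)$. Assertion $(b)$ holds because $\vartheta=\eps$ wherever $e\neq0$. Finally, let $\nu^\pm$ be the restriction of $\one_{\Lambda\cap F^\pm}|g_y||w_s|$ to $C(\bar Q)$. Then $(c)$ follows from \eqref{conc}, since $\vartheta$ is locally bounded away from zero outside $Z$.
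\end{proof}

\begin{proposition}\label{Pdirect}
If some $\eps$-problem has a multiplier that is not integrable, then $\eps$ has an obstruction.
\end{proposition}
\begin{proof}
We use the notation of Lemma \ref{Lsign}. One of the measures $\nu^\pm$ is nonzero. We treat $\nu^+\ne0$; the other case is symmetric. Put
\[
\mu^\pm=\nu^\pm+|g_ye|\one_{\Lambda\cap F^\pm}\,dX .
\]
Let $c'=g_y/g_u$ on $\{e\ne0\}\setminus\Lambda$ and $c'=0$ elsewhere. By Lemma \ref{Lsign}$(b)$, $c'$ is bounded. By \eqref{ae}, $g_ye=-c'(\varphi+\lambda_0L_u)$ outside $\Lambda$. With $c=\psi_y+c'$, equation \eqref{adj} now gives
\[
\varphi=G_c^*\mu^+-G_c^*\mu^-+G_c^*\big(\lambda_0(L_y-c'L_u)\,dX+\eta\,dx\otimes\delta_{T_*}\big).
\]
The last term is bounded, by $(H2)$, $(H3)$ and \eqref{comp}.

Put $U=G^*\mu^+$ and $F=\{\hat z\le-c_0/2\}$. The set $F$ is compact in $Q'$. It has positive distance from $F^-$, and $Q\setminus F$ has positive distance from $F^+$. Thus $G_c^*\mu^-$ is bounded on $F$, and $U$ is bounded outside $F$. By \eqref{comp},
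\begin{equation}\label{two}
U\le C(1+|\varphi|)\quad\text{and}\quad|\varphi|\le C(1+U)\qquad\text{on }F .
\end{equation}
Let $\rho=|e|\one_F$. The first inequality and \eqref{ae} give $U\le C(1+\eps\rho)$ in all of $Q$. On $F\cap\Lambda$ we have $c_0\rho\,dX\le\mu^+$. On $F\setminus\Lambda$ we have $\rho\le C(1+|\varphi|)\le C(1+U)$, by Lemma \ref{Lsign}$(b)$, \eqref{ae} and \eqref{two}. Using \eqref{comp} once more,
\[
G^*(\nu^++\rho)\le CU+CG^*(1+U)\le C(1+U)\le C(1+\eps\rho).
\]
So $(\nu^+,\rho)$ is an obstruction.
\end{proof}

In the problems constructed below, $\psi=0$, $y_0=0$ and $(y_*,u_*)=(0,0)$. The state equation then reads $\cP y-u=(\tau-1)(u-Ay)$. For $\tau$ close to $1$ it implies
\begin{equation}\label{pert}
\|\cP y-u\|_{L^p(Q)}\le C|\tau-1|\,\|u\|_\infty .
\end{equation}

\begin{proposition}\label{Pconverse}
If $\eps$ has an obstruction, then there is an $\eps$-problem of the form described in Theorem \ref{T1} that has no integrable multiplier.
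\end{proposition}
\begin{proof}
\textbf{Step 1.} Normalizing the obstruction.

\emph{Case 1: $Z\cap Q'$ is not polar.} By Lemma \ref{Lpolar}$(a)$, we may take an obstruction with $\rho=0$, $G^*\nu\le M$ and $\supp\nu$ of measure zero.

\emph{Case 2: $Z\cap Q'$ is polar.} Then $Z$ is null, so $\eps>0$ a.e. Given an obstruction $(\nu,\rho)$, define
\[
\rho_0=0,\qquad \rho_{j+1}=\frac{(G^*(\nu+\rho_j)-M)^+}{M\eps}.
\]
This sequence increases and, by \eqref{obs}, stays below $\rho$. We replace $\rho$ by its limit.

In both cases $\supp\nu$ is null and
\begin{equation}\label{Ueq}
U:=G^*(\nu+\rho)=h+M\eps\rho,\qquad h:=\min\{U,M\}.
\end{equation}

\textbf{Step 2.} Constructing the problem.

Let $\beta=\min\{1,d_{\supp\nu}\}\one_{\{\rho=0\}}$. Take $\psi=0$, $y_0=0$, $a=-2$, $b=0$, $m=1$ and
\[
\psi_0=\tau,\qquad\psi_1=1-\tau,\qquad L=\tfrac12u^2-hu,\qquad g=\frac yM-\eps u-\beta .
\]
Let $(\tau,y,u)$ be feasible. Then $y\le M(\eps\|u\|_\infty+d_{\supp\nu})$ a.e. Since $y$ is continuous and $\supp\nu\subset Z$, we get $y\le0$ on $\supp\nu$. Also $y\rho\le M\eps\rho u$. Consequently
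\[
\int_QU\,\cP y\,dX=\int y\,d\nu+\int_Qy\rho\,dX\le\int_Q(U-h)u\,dX .
\]
With \eqref{pert} this gives $\int_Qhu\,dX\le C|\tau-1|\|u\|_\infty$. As $\tau\ge1$, we obtain for $\tau$ close to $1$
\[
J(\tau,y,u)-1\ge(\tau-1)(1-C\|u\|_\infty)+\tfrac12\|u\|_{L^2(Q)}^2 .
\]
Thus $(1,0,0)$ is locally optimal.

To check $(H4)$, choose $t_1>0$ and a compact set $F\subset\Omega\times(t_1,T_*]$ that is a neighbourhood of $\supp\nu\cup\supp\rho$ in $Q'$. Let $\hat v=-s\one_{\{t<t_1\}}$ and $\hat z=G\hat v$. On $F$ we have $\hat v=0$ and $\hat z\le-cs$ with $c>0$. Outside $F$, $\beta$ is bounded away from zero. So $(H4)$ holds for small $s>0$.

\textbf{Step 3.} Excluding integrable multipliers.

Suppose $(\lambda,e)$ is an integrable multiplier. Equation \eqref{statt} reads $\lambda_0=\lambda_1$, so by Proposition \ref{Pexist} we may assume $\lambda_0=1$. Then
\[
\varphi=G^*(e/M)=h+\eps e .
\]
Moreover $e=0$ a.e.\ on $\{\rho=0\}$, because the constraint is inactive a.e.\ on this set. In Case 1 we get $h=0$, hence $\nu=0$, a contradiction.

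In Case 2 put $D=U-\varphi$. By \eqref{Ueq}, $D=\eps(M\rho-e)$. Therefore $D=0$ outside $F$, and
\[
D=G^*\Big(\nu+\frac{D}{M\eps}\Big).
\]
Thus $\cP^*D=D/(M\eps)$ in $Q\setminus Z$, with a locally bounded coefficient. By Lemma \ref{Lpolar}$(b)$, for a.e.\ $t$ the set $\Omega\setminus Z_t$ is connected and dense in $\Omega$. The function $D(\cdot,t)$ vanishes on its part near $\partial\Omega$. Property (UC) gives $D=0$ a.e. Hence $G^*\nu=0$, which again contradicts $\nu\ne0$.
\end{proof}

\section{Proof of main results}

\subsection{Proof of Theorem \ref{T1}}

Propositions \ref{Pdirect}, \ref{Pexist} and \ref{Pconverse} give $(iv)\Rightarrow(ii)\Rightarrow(i)\Rightarrow(iv)$ and the last assertion. It remains to prove $(iii)\Leftrightarrow(iv)$.

Assume $(iii)$, and let $(\nu,\rho)$ be an obstruction supported in a compact set $F\subset Q'$. Given $0<r\le1/M$, choose a bounded $f\ge0$ with
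\[
Gf\ge1\ \text{ on }Z\cap F,\qquad\int_Qf\,dX\le r,\qquad\eps f\le r(1+Gf)\ \text{ on }F .
\]
Multiplying \eqref{obs} by $f$ and integrating, we get
\[
\|\nu\|+\int_Q\rho\,Gf\,dX\le Mr+Mr\int_Q\rho(1+Gf)\,dX .
\]
Hence $\|\nu\|\le Mr(1+\|\rho\|_1)$. Letting $r\to0$ contradicts $\nu\neq0$.

Conversely, suppose $\operatorname{cap}_\eps(F)>2r>0$. Then $K=Z\cap F$ is nonempty. The triples
\[
\Big(1-Gf|_K,\ \ \int_Qf\,dX-r,\ \ \one_F(\eps f-rGf)-r\Big),\qquad 0\le f\in L^\infty(Q),
\]
form a convex subset of $C(K)\times\R\times L^\infty(Q)$. This set misses the interior of the negative cone. So there is a nonzero functional $(\nu,\alpha,w)\ge0$ that is nonnegative on it. Taking $f=0$ gives $\|\nu\|\ge r(\alpha+\|w\|)$, and therefore $\nu\ne0$. Replacing $f$ by large multiples of $f$ gives
\[
\int Gf\,d\nu+r\langle w,\one_FGf\rangle\le\alpha\int_Qf\,dX+\langle w,\one_F\eps f\rangle\qquad\text{for all }f\ge0 .
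\]
Write $w=e+w_s$ and put $\rho=re\one_F$. Dropping the nonnegative contribution of $w_s$ on the left, we find
\[
G^*(\nu+\rho)-\alpha-\eps\rho/r\le\one_F\,\eps\,w_s\quad\text{in }L^\infty(Q)^* .
\]
The left side is integrable, and the right side is nonnegative and singular. Hence the left side is nonpositive a.e., and $(\nu,\rho)$ is an obstruction. \hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}

From now on $V=1/\eps$. We begin with one lemma on slow vanishing and one on fast vanishing.

\begin{lemma}\label{Lweak}
Let $X_0=(x_0,t_0)\in Z\cap Q'$. Suppose that on $\Omega\times(0,t_0)$ either $V\le\bar V(t)$ with $\bar V\in L^1(0,t_0)$, or $V\in L^{\bar p}$ with $\bar p>1+N/2$. Then $\eps$ has an obstruction.
\end{lemma}
\begin{proof}
Put $\Gamma(x,t)=\gamma_{t_0-t}(x-x_0)$ for $t<t_0$, and $\Gamma=0$ otherwise. For $t<s<t_0$,
\[
\gamma_{s-t}(x-x')\,\Gamma(x',s)=\Gamma(x,t)\,\gamma_{r}(x'-\bar x),\qquad r=\frac{(s-t)(t_0-s)}{t_0-t},
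\]
where $\bar x$ does not depend on $x'$. By \eqref{gauss},
\[
G^*(V\Gamma)(x,t)\le C\,\Gamma(x,t)\int_t^{t_0}\!\!\int_\Omega\gamma_r(x'-\bar x)V(x',s)\,dx'ds .
\]
In the first case the double integral is at most $\|\bar V\|_1$. In the second case it is bounded by H\"older's inequality. Indeed, for the conjugate exponent $\bar q$ we have $\int\gamma_r^{\bar q}\,dx'=Cr^{-N(\bar q-1)/2}$, where $N(\bar q-1)/2<1$ and $r\ge\frac12\min\{s-t,t_0-s\}$.

Let $F$ be a compact neighbourhood of $X_0$ in $Q'$, and put $\rho=V\Gamma\one_F\in L^1(Q)$. Then $G^*(\delta_{X_0}+\rho)\le C\Gamma$. On $F$ we have $\Gamma=\eps\rho$, and outside $F$ the function $\Gamma$ is bounded. This proves \eqref{obs}.
\end{proof}

\begin{lemma}\label{Lstrong}
Let the modulus $\omega$ satisfy \eqref{dini}. Suppose that for every nonempty compact $K\subset Z\cap Q'$ there is a constant $C_K$ with $\eps\le C_K\,\omega(d_K)$ a.e.
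\begin{itemize}
\item[$(a)$] If $Z\cap Q'$ is polar, then $\eps$ is removable.
\item[$(b)$] If $Z_{T_*}$ has $N$-dimensional measure zero, then every multiplier of an $\eps$-problem with $L=0$ is integrable.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a nonempty compact $K\subset Z\cap Q'$ and put $r_j=2^{-j}$. Mollifying the indicator of $\{d_K\le r_j/2\}$ at parabolic scale $r_j/4$ gives a smooth function $0\le\zeta_j\le1$. It equals $1$ where $d_K\le r_j/4$, vanishes where $d_K\ge r_j$, and satisfies
\[
|\cP\zeta_j|\le Cr_j^{-2}\one_{\{r_j/4<d_K<r_j\}} .
\]
By \eqref{dini}, $\sum_jr_j^2/\omega(r_j)=\infty$. For each $n$ we can therefore choose finitely many numbers $0\le\alpha_j\le r_j^2/\omega(r_j)$, $j\ge n$, whose sum is $n$. Put $\chi_n=\frac1n\sum_j\alpha_j\zeta_j$. For large $n$ we have $\chi_n\in Y$. Each point lies in at most two of the above shells, so
\begin{equation}\label{cut}
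0\le\chi_n\le1,\qquad\chi_n=1\text{ on }K,\qquad\supp\chi_n\subset\{d_K\le r_n\},\qquad\eps|\cP\chi_n|\le C/n .
\end{equation}

$(a)$ Let $F\subset Q'$ be compact and $K=Z\cap F$. If $K$ is empty, then $\operatorname{cap}_\eps(F)=0$. Otherwise put
\[
c_n=|\cP\chi_n|,\qquad\xi_n=G_{c_n}c_n,\qquad\xi_n^*=G^*_{c_n}c_n .
\]
By the maximum principle, $\xi_n$ and $\xi_n^*$ take values in $[0,1]$. Since $(\cP+c_n)\chi_n\le2c_n$, we have $2\xi_n\ge\chi_n$, so $2\xi_n\ge1$ on $K$. The nonnegative functions $f_n=c_n(1-\xi_n)$ and $f_n^*=c_n(1-\xi_n^*)$ satisfy
\[
Gf_n=\xi_n,\qquad\eps f_n\le C/n,\qquad G^*f_n^*=\xi_n^*\le1,\qquad\int_Qf_n\,dX=\int_Qf_n^*\,dX .
\]
The last identity holds because $\int c_n\xi_n=\int c_n\xi_n^*$, by the definition of $G^*_{c_n}$.

Suppose $\int f_n^*\ge\alpha>0$ along a subsequence. Then the normalized measures $f_n^*\,dX/\int f_n^*$ have a weak limit point. It is a probability measure on $K$ whose potential is at most $1/\alpha$. This contradicts polarity, so $\int f_n\to0$. The competitors $2f_n$ show that $\operatorname{cap}_\eps(F)=0$, and Theorem \ref{T1} applies.

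$(b)$ We use the notation of Lemma \ref{Lsign} and take $K=Z\cap F^+$, which we may assume nonempty. By \eqref{ae}, $|\varphi|=\eps|e|$. So \eqref{cut} gives $|\int\varphi\,\cP\chi_n|\le C\|e\|_1/n$. Also $\eps=0$, and hence $\varphi=0$, a.e.\ on $K$. Insert $z=\chi_n$ in \eqref{adj} and let $n\to\infty$. Since $\chi_n\to\one_K$ pointwise and $K_{T_*}$ is null, dominated convergence yields
\[
0=\int_Kg_ye\,dX+\|\nu^+\| .
\]
By Lemma \ref{Lsign}$(a)$ and $(b)$, $g_ye\ge0$ a.e.\ on $K$. Hence $\nu^+=0$. In the same way $\nu^-=0$, and so $w_s=0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T2}.} Here $Z=K$ and $Z_{T_*}$ is empty, so Lemma \ref{Lstrong} gives both sufficiency statements. If $K$ is not polar, there is an obstruction with $\rho=0$.

Suppose now that \eqref{dini} fails. Let $X_0=(x_0,t_0)$ be a point of $K$ with the smallest time coordinate. For $t<t_0$ we have $d_K\ge\sqrt{t_0-t}$, and so
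\[
V(x,t)\le\bar V(t):=\frac{C}{\omega(\sqrt{t_0-t})},\qquad\int_0^{t_0}\bar V\,dt=2C\int_0^{\sqrt{t_0}}\frac{r\,dr}{\omega(r)}<\infty .
\]
Lemma \ref{Lweak} and Theorem \ref{T1} complete the proof of $(a)$.

For $(b)$ it remains to construct, in this situation, a minimal time problem without integrable multipliers. Put $Q^-=\Omega\times(0,t_0)$ and $Q^+=\Omega\times(t_0,T_*)$. Let $0<\phi\le1$ be a first Dirichlet eigenfunction of $A$. Fix a ball $B\subset\Omega$ such that $\bar B\times[0,T_*]$ misses $K$.

\medskip
\textbf{Step 1.} A weight on $Q^+$.

Let $V_n=\one_{Q^+}/(\eps+1/n)$. Let $W^n$ solve $\cP^*W^n+V_nW^n=0$ in $Q^+$, with $W^n(T_*)=\phi$ and zero lateral values. The functions $W^n$ take values in $[0,1]$ and decrease with $n$. Denote their limit on $Q^+$ by $W$, and their limit at time $t_0$ by $W_0$. The potentials $V_n$ are uniformly bounded on $B\times(t_0,T_*)$, so comparison in this cylinder gives $W_0>0$ on $B$. For $y\in Y$,
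\[
\int_\Omega\phi\,y(T_*)\,dx=\int_\Omega W^n(t_0)y(t_0)\,dx+\int_{Q^+}W^n(\cP y+V_ny)\,dX .
\]
The choice $y=G_{V_n}V_n$, which lies in $[0,1]$ and vanishes at $t_0$, shows that $\int_{Q^+}V_nW^n\le|\Omega|$. If $u$ is bounded and $y+\eps u\le0$ on $Q^+$, then $u+V_ny\le V_n\|u\|_\infty/n$ there. Letting $n\to\infty$, we obtain for such $y$ and $u$
\begin{equation}\label{plus}
\int_\Omega\phi\,y(T_*)\,dx\le\int_\Omega W_0\,y(t_0)\,dx+\int_{Q^+}W(\cP y-u)\,dX .
\end{equation}

\textbf{Step 2.} A weight on $Q^-$.

Let $\mu_0=W_0\,dx-\delta_{x_0}$, and consider
\[
W(t)=\mathcal S(t_0-t)\mu_0-\int_t^{t_0}\mathcal S(s-t)\,(V|W|)(s)\,ds,\qquad0<t<t_0 .
\]
The right side is a contraction on $L^\infty(0,t_0;L^1(\Omega))$ for the norm with weight $\exp(-2\int_t^{t_0}\bar V)$. So there is a solution $W$, and $\rho:=V|W|\one_{Q^-}$ is integrable. On $Q^-$ we have $W=G^*(\mu_0\otimes\delta_{t_0}-\rho)$. In particular $W\in L^q(Q)$.

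As $t\uparrow t_0$, $W(t)$ converges to $\mu_0$ in the sense of distributions. The positive and negative parts of $\mu_0$ are both nonzero. Hence $W$ takes each sign on a subset of $Q^-$ of positive measure. Put $\sigma=-1$ where $W<0$, and $\sigma=1$ elsewhere in $Q$. Then $\sigma=1$ on $Q^+$, and $W=\sigma\eps\rho$ on $Q^-$.

\medskip
\textbf{Step 3.} The problem and its solution.

Take $\psi=0$ and $y_0=0$, and consider
\[
\tau\to\inf,\qquad 1-\tau-\int_\Omega\phi\,y(T_*)\,dx\le0,\qquad-1\le y+\sigma\eps u\le0 .
\]
A feasible triple satisfies $y(X_0)\le0$, and $-\rho y\ge Wu$ on $Q^-$. Therefore
\[
\int_{Q^-}W\,\cP y\,dX=\int_\Omega W_0\,y(t_0)\,dx-y(X_0)-\int_{Q^-}\rho y\,dX\ge\int_\Omega W_0\,y(t_0)\,dx+\int_{Q^-}Wu\,dX .
\]
Together with \eqref{plus} and \eqref{pert}, this gives
\[
1-\tau\le\int_QW(\cP y-u)\,dX\le C|\tau-1|\,\|u\|_\infty
\]
for $\tau$ close to $1$. So $\tau\ge1$ whenever $C\|u\|_\infty<1$, and $(1,0,0)$ is locally optimal.

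\medskip
\textbf{Step 4.} Verifying $(H4)$.

Choose $t_1<t_0$ so that $E=\{\sigma=1\}\cap\{t<t_1\}$ has positive measure. Choose $r>0$ so that $\{\eps\le r\}$ lies in a compact subset of $\Omega\times(t_1,T_*)$. Put
\[
c=\sigma V\one_{\{\eps>r\}},\qquad\hat z=-G_c(\one_E+\delta c),\qquad\hat v=\cP\hat z=-c(\hat z+\delta)-\one_E .
\]
On $\{\eps>r\}$ we have $\hat z+\sigma\eps\hat v=-\delta-\eps\one_E\le-\delta$. On $\{\eps\le r\}$ we have $\hat v=0$, and $G_c\one_E$ has a positive lower bound there. Thus $\hat z\le-\delta$ on this set if $\delta>0$ is small. A small positive multiple of $(\hat z,\hat v)$ satisfies $(H4)$.

\medskip
\textbf{Step 5.} Excluding integrable multipliers.

Suppose $(\lambda,e)$ is one. As before we may assume $\lambda_0=\lambda_1=1$. We have $e\ge0$, and $D=-\varphi$ satisfies
\[
D=\sigma\eps e,\qquad D(t)=\mathcal S(T_*-t)\phi-\int_t^{T_*}\mathcal S(s-t)e(s)\,ds .
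\]
Thus $D\in C([0,T_*];L^1(\Omega))$, and $D(t)\ge0$ for $t\ge t_0$. In $B\times(0,T_*)$, $D$ solves $\cP^*D+\sigma VD=0$ with a bounded coefficient, and $D(T_*)=\phi>0$. The strong maximum principle gives $D(t_0)>0$ on $B$.

For $t<t_0$ put $\widetilde D(t)=D(t)\exp(\int_t^{t_0}\bar V)$. Then
\[
\widetilde D(t)=\mathcal S(t_0-t)D(t_0)+\int_t^{t_0}\mathcal S(s-t)\big[(\bar V-\sigma V)\widetilde D\big](s)\,ds .
\]
Since $0\le\bar V-\sigma V\le2\bar V\in L^1(0,t_0)$, this equation has a unique solution in $L^\infty(0,t_0;L^1(\Omega))$. Picard iteration shows that $\widetilde D(t)\ge\mathcal S(t_0-t)D(t_0)>0$. But $D\le0$ on $\{\sigma=-1\}$, which has positive measure. This contradiction proves $(b)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}

Let $R(x,x')=\int_0^\infty k_r(x,x')\,dr$ be the Green function of $A$, and write $R\mu=\int R(\cdot,x')\,d\mu(x')$. We recall that $R$ is symmetric and lower semicontinuous. It satisfies $R(x,x')\le C\mathcal E(|x-x'|)$, and a reverse bound holds on compact subsets of $\Omega$. If $\mu\ge0$ is a measure on $\Omega$, then $G^*(\mu\otimes dt)\le R\mu$.

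For a ball $B$ put $V_B=V\one_B$ and $\mathcal Tf=R(V_Bf)$. The Hardy inequality in \eqref{HW} says that the embedding $\iota:H^1_0(\Omega)\to L^2(V_B\,dx)$ is bounded. For the energy inner product of $A$ we have $\mathcal T=\iota\iota^*$. So the Hardy inequality is equivalent to the boundedness of $\mathcal T$ on $L^2(V_B\,dx)$.

If $Z^0$ has positive capacity, some compact subset of it carries a nonzero measure $\nu_0\ge0$ with $R\nu_0$ bounded. Then $(\nu_0\otimes\one_{[T_*/2,T_*]}dt,\,0)$ is an obstruction. We may therefore assume that $Z^0$ has zero capacity, so that $\eps>0$ a.e. By Theorem \ref{T1}, we have to show that an obstruction exists if and only if a weak zero exists.

\medskip
\textbf{Step 1.} An obstruction yields a weak zero.

Let $(\nu,\rho)$ be an obstruction, supported in $\{t\ge t_1\}$ with $t_1>0$. Let $\bar\nu$ and $\bar\rho$ be the projections of $\nu$ and $\rho\,dX$ onto $\Omega$, and put $\bar U=R(\bar\nu+\bar\rho)$. We integrate \eqref{obs} in time. Since $\int_{t_1}^\infty k_r\,dr$ is bounded, there is $C_1>0$ with
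\[
\bar U\le C_1+M\eps\bar\rho\quad\text{a.e. in }\Omega .
\]
The measure $\bar\nu$ is carried by a compact set of zero capacity, so its energy is infinite. Hence $\bar U>2C_1$ at some point of $\supp\bar\nu$. By lower semicontinuity this inequality holds on a ball $B$ with $\bar B\subset\Omega$ and $\bar\nu(B)>0$. It follows that
\[
V_B\bar U\le2M\bar\rho .
\]
Thus $\mathcal T\bar U\le2M\bar U$, and Schur's test gives the Hardy inequality. Moreover
\[
\int RV_B\,d\bar\nu=\int_\Omega V_B\,R\bar\nu\,dx\le2M\|\bar\rho\|_1<\infty .
\]
So $RV_B(x_0)<\infty$ for some $x_0\in B\cap Z^0$, and $x_0$ is a weak zero.

\medskip
\textbf{Step 2.} A weak zero yields a stationary solution with a pole.

Assume \eqref{HW} and put $\Gamma=R(\cdot,x_0)$. For $x,x'\in B$ we claim that
\begin{equation}\label{kern}
R(x,x')\Big(\frac{\Gamma(x)}{\Gamma(x')}\Big)^{1/2}\le CR(x,x')+C\,\Gamma(x)^{1/2}\Gamma(x')^{1/2}.
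\end{equation}
Indeed, if $|x-x_0|\ge\frac12|x'-x_0|$, then $\Gamma(x)\le C\Gamma(x')$. Otherwise $|x-x'|\ge\frac12|x'-x_0|$, and then $R(x,x')\le C\Gamma(x')$.

By the two conditions in \eqref{HW}, both kernels on the right of \eqref{kern} define bounded operators on $L^2(V_B\,dx)$. This means that $\mathcal T$ is bounded on $L^2(\Gamma V_B\,dx)$, a space which contains the constants. Let $\theta>0$ be so small that $\theta\mathcal T$ has norm at most $\frac12$ on this space. Put $\Phi=\sum_{j\ge0}(\theta\mathcal T)^j\Gamma$. By the symmetry of $R$,
\[
\int_\Omega V_B\Phi\,dx=\sum_{j\ge0}\int_\Omega\Gamma V_B\,(\theta\mathcal T)^j1\,dx\le2\int_\Omega\Gamma V_B\,dx<\infty .
\]
So $\Phi=R(\delta_{x_0}+\theta V_B\Phi)$ is the potential of a finite measure. In particular $\Phi\in L^q(\Omega)$, because $q<1+2/N$.

\medskip
\textbf{Step 3.} Localizing in space and time.

For $s>0$ let $\nu=s\,\delta_{x_0}\otimes\one_{[T_*/2,T_*]}dt$. Fix a compact neighbourhood $F$ of $\supp\nu$ in $B\times(0,T_*]$. Put $V_n=\min\{V_B,n\}$. Monotone iteration from $0$ gives the minimal nonnegative solution of
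\[
U_n=G^*\big(\nu+\theta V_n(U_n-1)^+\big).
\]
By induction all iterates lie below $s\Phi$. So $U_n\le s\Phi$, and $U_n$ increases with $n$. We show by De Giorgi's iteration that $U_n\le1$ outside $F$ for all $n$, provided first $\theta$ and then $s$ are small.

Choose smooth functions $0\le\zeta_j\le1$ that vanish near $\supp\nu$, equal $1$ outside $F$ and on $\supp\zeta_{j+1}$, and satisfy $|\nabla\zeta_j|^2+|\partial_t\zeta_j|\le C4^j$. Put
\[
l_j=1-2^{-j-1},\qquad v_j=\big((U_n-l_j)^+\big)^{q/2},\qquad I_j=\int_Q(\zeta_jv_j)^2dX .
\]
Away from $\supp\nu$, $U_n$ is a bounded weak solution of $\cP^*U_n=\theta V_n(U_n-1)^+$ with zero lateral and terminal values. We test this equation with $\zeta_{j+1}^2((U_n-l_j)^+)^{q-1}$, regularizing the power near $0$ in the usual way. Since $l_j<1$, the right side contributes at most $\theta\int V_B(\zeta_{j+1}v_j)^2$. By the Hardy inequality, this term is absorbed if $\theta$ is small, independently of $j$, $n$ and $s$. We obtain
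\[
\sup_t\int_\Omega(\zeta_{j+1}v_j)^2dx+\int_Q|\nabla(\zeta_{j+1}v_j)|^2dX\le C4^jI_j .
\]
The left side controls the square of the $L^{2(N+2)/N}(Q)$ norm of $\zeta_{j+1}v_j$. The set $\{U_n>l_{j+1}\}\cap\supp\zeta_{j+1}$ has measure at most $2^{(j+2)q}I_j$. By H\"older's inequality,
\[
I_{j+1}\le C^{j+1}I_j^{1+2/(N+2)},\qquad I_0\le s^qT_*\|\Phi\|_{L^q(\Omega)}^q .
\]
Hence $I_j\to0$ if $s$ is small, independently of $n$. This proves $U_n\le1$ outside $F$.

Finally let $U=\lim U_n$ and $\rho=\theta V_B(U-1)^+$. Then $\rho\le\theta sV_B\Phi$ is integrable and vanishes outside $F$. Moreover $G^*(\nu+\rho)=U\le1+\eps\rho/\theta$. So $(\nu,\rho)$ is an obstruction. \hfill$\Box$

\subsection{Proof of Corollary \ref{Cor}}

$(a)$ If $Z\cap Q'$ is empty, there is no obstruction. Otherwise Lemma \ref{Lweak} provides one.

$(b)$ The function $\eps(X)=g_1(X,1,y_*(X))$ is continuous, so $Z$ is its zero set in the usual sense. Since $\cP y_*$ is bounded, interior $W^{2,1}_r$ estimates with $r>N+2$ show that $y_*$ is locally Lipschitz in $Q'$ for the metric $d$.

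Let $K\subset Z\cap Q'$ be compact and let $X_0=(x_0,t_0)\in K$. The nonnegative function $g_1$ vanishes at $(X_0,1,y_*(X_0))$, and so do its first derivatives in $x$ and $y$. For $X$ near $X_0$, Taylor's formula gives
\[
\eps(X)\le C\big(|t-t_0|+|x-x_0|^2+|y_*(X)-y_*(X_0)|^2\big)\le C\,d(X,X_0)^2,
\]
uniformly in $X_0\in K$. As $\eps$ is bounded, $\eps\le C_Kd_K^2$ on $Q$. The modulus $\omega(r)=r^2$ satisfies \eqref{dini}. Both assertions now follow from Lemma \ref{Lstrong} and Theorem \ref{T1}. \hfill$\Box$

\end{document}
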